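# Dynamical Mean-Field Theory for Stochastic Gradient Flow at All Sublinear Widths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient flow (SGF) is a diffusion model of multi-pass stochastic gradient descent. For a parameter in $\mathbb R^{d\times m}$ trained on $n\asymp d$ samples, it is known to follow dynamical mean-field theory (DMFT) when the width $m$ and the horizon $T$ are fixed and the coefficients are smooth. We prove that DMFT holds whenever $m=o(d)$. The coefficients need only be Lipschitz, and the data need only have independent standardized entries with $4+\varepsilon$ moments. We construct a global solution of the DMFT equation, unique in law, and couple the whole SGF trajectory to independent effective processes with error $Ce^{CT}(m/d)^c$. The description can fail at any positive ratio $m/d$, and also at times of order $\log d$. The proof treats the SGF and its limit as one equation driven by two different bounded operators.

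## 1 Introduction

When stochastic gradient descent (SGD) reuses a training set, its iterates become correlated with the data, and the sampling noise interacts with this correlation. Stochastic gradient flow, also called the stochastic modified equation (Li et al., 2017), retains both effects. Its parameter is a $d\times m$ matrix, where $d$ is the data dimension and $m$ is the width of the model.

For $n\asymp d$ samples, DMFT describes each row of this matrix by an $m$-dimensional effective process. Celentano et al. (2021) proved this for noiseless flows. Nishiyama and Imaizumi (2026, Theorems 3.1 and 3.2) proved it for SGF on a short interval $[0,T_*]$, and on every bounded interval when the noise vanishes or the loss gradient is affine. Fan and Wang (2026) reach every fixed horizon and also treat SGD itself. Appendix A discusses further work.

These theorems share two restrictions.

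1. The width is fixed before $d\to\infty$, so they do not tell us how wide a model can be.
2. They require differentiable coefficients and give a limit at a fixed horizon, with no error bound.

We remove both restrictions for SGF. The contributions are as follows.

**DMFT at all sublinear widths.** Theorem 3.2 bounds the distance between the SGF and independent effective processes by $Ce^{CT}(m/d)^c$, for Gaussian and non-Gaussian data. Under our assumptions, the range $m=o(d)$ cannot be enlarged (Proposition 3.3).

**Well-posedness without derivatives.** Theorem 3.1 solves the DMFT equation globally for Lipschitz coefficients, with bounds independent of $m$.

**Proof technique.** After discretizing time, we compare systems with losses that are polynomial in the number of steps. No comparison requires a well-conditioned covariance.

| | Nishiyama–Imaizumi | Fan–Wang | This paper |
|---|---|---|---|
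| Width | fixed | fixed | $o(d)$ |
| Horizon | $T_*$ in general | any fixed | order $\log(d/m)$ |
| Loss gradient $\ell$ | Lipschitz Hessian | $C^2$, bounded derivatives | Lipschitz |
| Data entries | sub-Gaussian | all moments | $4+\varepsilon$ moments |
| Conclusion | limit in probability | almost sure limit | finite-size coupling |

*Table 1: DMFT theorems for SGF.*

**Notation.** For a vector or matrix $v$, we write $|v|$ for the **root mean square of its entries**. The Euclidean or Frobenius norm is $\|\cdot\|_F$ and the operator norm is $\|\cdot\|$. For random $v$, put $\|v\|_q=(\mathbb E|v|^q)^{1/q}$. The entrywise product is $\odot$, laws are denoted by $\mathsf P$, and empirical laws of rows by $\hat{\mathsf P}$. Constants $C$ depend only on the numbers $M,p$ below, exponents $c>0$ depend only on $p$, and $C_T$ stands for $Ce^{CT}$. All may change from line to line.

## 2 Setup

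**Stochastic gradient flow.** Let $\mathbf X\in\mathbb R^{n\times d}$ have rows $\mathbf x_i$, let $\mathbf z\in\mathbb R^n$, and put $\delta=n/d$. The SGF at temperature $\tau$, started from $\boldsymbol\theta^0\in\mathbb R^{d\times m}$, is

$$
d\boldsymbol\theta^t=-\Big(h_t(\boldsymbol\theta^t)+\frac1\delta\mathbf X^\top\ell_t(\mathbf r^t;\mathbf z)\Big)dt+\sqrt{\frac\tau\delta}\sum_{i=1}^n\mathbf x_i\,\ell_t(r_i^t;z_i)^\top dB_i^t,\qquad \mathbf r^t=\mathbf X\boldsymbol\theta^t. \tag{2.1}
$$

The $B_i$ are standard Brownian motions. The Borel maps $h_t,\ell_t(\cdot\,;z):\mathbb R^m\to\mathbb R^m$ act on rows.

**Assumptions.** Fix $M\ge1$ and $p>2$. Everything else may depend on $d$.

**Assumption 2.1 (Data).**

- $1/M\le\delta\le M$ and $0\le\tau\le M$.
- The entries $x_{ij}$, the rows $\theta_j^0$, the $z_i$ and the $B_i$ are mutually independent.
- $\mathbb Ex_{ij}=0$, $\mathbb Ex_{ij}^2=1/d$ and $\mathbb E|\sqrt d\,x_{ij}|^{2p}\le M$.
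- $\mathbb E|\theta^0|^p\le M$, where $\theta^0$ has law $\frac1d\sum_j\mathsf P(\theta_j^0)$.

Similarly, $z$ has law $\frac1n\sum_i\mathsf P(z_i)$. Both deterministic and i.i.d. choices of $(\boldsymbol\theta^0,\mathbf z)$ are allowed.

**Assumption 2.2 (Coefficients).** We have $|h_0(0)|\le M$ and $\mathbb E|\ell_0(0;z)|^p\le M$. For all arguments,

$$
|h_t(v)-h_s(v')|+|\ell_t(v;z)-\ell_s(v';z)|\le M\big(|v-v'|+|t-s|\big).
$$

Thus $M$ bounds the usual Euclidean Lipschitz constants in $v$. The $m$ coordinates may interact arbitrarily, and their covariance may be singular or have eigenvalues of order $m$.

## 3 Main Result

**DMFT equation.** Let $B$ be a scalar Brownian motion and $Z^t=t-\sqrt{\tau\delta}\,B^t$. The effective processes satisfy

$$
\begin{aligned}
\theta^t&=\theta^0+U^t-\int_0^t\big(h_s(\theta^s)+A_\ell(t,s)\theta^s\big)ds,\\
r^t&=w^t-\frac1\delta\int_0^tR_\theta(t,s)\,dL^s,\qquad L^t=\int_0^t\ell_s(r^s;z)\,dZ^s.
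\end{aligned}\tag{3.1}
$$

Here $U$ and $w$ are centered Gaussian processes, $U$ is independent of $\theta^0$, and $w,z,B$ are independent. The covariances are

$$
\mathbb E[w^tw^{t'\top}]=C_\theta(t,t'):=\mathbb E[\theta^t\theta^{t'\top}],\qquad \mathbb E[U^tU^{t'\top}]=\tfrac1\delta\mathbb E[L^tL^{t'\top}]. \tag{3.2}
$$

The deterministic $m\times m$ response kernels satisfy

$$
\mathbb E[L^tw^{t'\top}]=\int_0^tA_\ell(t,s)C_\theta(s,t')\,ds,\qquad
\mathbb E[\theta^tU^{t'\top}]=\frac1\delta\mathbb E\Big[\Big(\int_0^tR_\theta(t,s)\,dL^s\Big)L^{t'\top}\Big]. \tag{3.3}
$$

In a *solution*, we require that:

- $\theta$ and $r$ are mean-square continuous;
- $\theta^t$ is a function of $(\theta^0,U^{[0,t]})$, and $r^t$ is a function of $(z,w^{[0,t]},B^{[0,t]})$;
- for each $t$, both kernels are square integrable in $s\in[0,t]$.

Equations (3.1) and (3.2) are those of Nishiyama and Imaizumi, with $A_\ell(t,s)=\Gamma(s)+\int_s^tR_\ell(t',s)\,dt'$ in their notation. They define the responses through expected derivatives. Gaussian integration by parts turns such a definition into (3.3), which also makes sense for Lipschitz coefficients.

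**Main results.**

**Theorem 3.1 (Global well-posedness).** *Under Assumptions 2.1 and 2.2, the system (3.1)–(3.3) has a solution on $[0,\infty)$. The laws of $(\theta,U)$ and $(r,w,z,B)$ are the same for all solutions. For $s,t\le T$,*

$$
\|\theta^t\|_p+\|r^t\|_p\le C_T,\qquad \|\theta^t-\theta^s\|_p+\|r^t-r^s\|_p\le C_T|t-s|^{1/2}. \tag{3.4}
$$

*In particular, $\theta$ and $r$ have continuous versions.*

Define the *mean-field array* $(\bar{\boldsymbol\theta},\bar{\mathbf r})$ as follows. Given $(\boldsymbol\theta^0,\mathbf z)$, its $d+n$ rows are independent. The row $\bar\theta_j$ has the law of $\theta$ given $\theta^0=\theta_j^0$, and $\bar r_i$ has the law of $r$ given $z=z_i$. For i.i.d. inputs, the rows are i.i.d. copies of the two effective processes.

**Theorem 3.2 (DMFT at sublinear width).** *Under Assumptions 2.1 and 2.2, for all $n,d,m$ and $T\ge0$, the SGF and the mean-field array can be coupled, with the same $(\boldsymbol\theta^0,\mathbf z)$, so that*

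$$
\mathbb E\Big[1\wedge\sup_{t\le T}\Big(\frac{\|\boldsymbol\theta^t-\bar{\boldsymbol\theta}^t\|_F}{\sqrt{dm}}+\frac{\|\mathbf r^t-\bar{\mathbf r}^t\|_F}{\sqrt{nm}}\Big)\Big]\le Ce^{CT}\Big(\frac md\Big)^c. \tag{3.5}
$$

The bound tends to zero if $m/d\to0$ and $T\le\frac c{2C}\log(d/m)$. Some restriction on both the width and the horizon is necessary.

**Proposition 3.3 (Sharpness).** *In each regime below, there are models satisfying the assumptions with fixed $M,p$ for which the left side of (3.5) stays bounded away from zero as $d\to\infty$, under every coupling:*

*(a) $T=0$ and $m/d\to\alpha$, for any $\alpha\in(0,\infty)$;*

*(b) $m=1$ and $T=\frac12\log d$.*

**Comparison with Fan and Wang (2026).** For smooth coefficients and fixed width, the removal of $T_*$ is due to Fan and Wang. The new features here are the growing width, the absence of differentiability, the weaker moment condition, and the error bound with its growing horizon. We do not recover their almost sure convergence or their theorem for discrete SGD.

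**Proof sketch.** The full proofs are in Appendices B–D.

1. We write the DMFT equation as (2.1) with $\mathbf X$ replaced by a bounded operator between two $L^2$ spaces. One stability estimate then covers both systems.
2. We discretize time, clip the iterates, and add a little Gaussian noise to each matrix product. The likelihood of the trajectory becomes smooth in $\mathbf X$, which lets us pass to Gaussian data.
3. For Gaussian data, we construct independent effective trajectories that nearly solve the finite recursion. Stability shows that they are close to its exact solution.

## 4 Applications and Special Cases

The proofs for this section are in Appendix E.

### 4.1 Fixed Width

**Corollary 4.1.** *Fix $m$, $\tau$, and Lipschitz coefficients as in Assumption 2.2, with $\ell$ continuous in $z$. Let $n/d$ have a limit in $(0,\infty)$, and let $\mathbf X$ be as in Assumption 2.1. Let $(\boldsymbol\theta^0,\mathbf z)$ be independent of $(\mathbf X,\mathbf B)$. Suppose that, almost surely, $\hat{\mathsf P}(\boldsymbol\theta^0)$ and $\hat{\mathsf P}(\mathbf z)$ converge in $W_2$ to deterministic laws, and the empirical $p$-th moments of $\theta_j^0$ and $\ell_0(0;z_i)$ stay bounded. Then for any $t_1,\dots,t_k\ge0$,*

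$$
\hat{\mathsf P}(\boldsymbol\theta^{t_1},\dots,\boldsymbol\theta^{t_k})\to\mathsf P(\theta^{t_1},\dots,\theta^{t_k}),\qquad
\hat{\mathsf P}(\mathbf r^{t_1},\dots,\mathbf r^{t_k},\mathbf z)\to\mathsf P(r^{t_1},\dots,r^{t_k},z)
$$

*in $W_2$, in probability. Here $(\theta,r)$ solves the DMFT equation with the limiting inputs.*

This is the conclusion of Theorem 3.2 of Nishiyama and Imaizumi, at all times. Our effective processes therefore have the same laws as theirs wherever both theorems apply. Some continuity in $z$ is needed when only $\hat{\mathsf P}(\mathbf z)$ converges, as $z_i=1/n$ and $\ell=\mathbb 1\{z\ne0\}$ show.

### 4.2 Wide Two-Layer Networks

Consider the network $\mathbf x\mapsto F(\boldsymbol\theta^\top\mathbf x)$, where $F(r)=\frac1m\sum_{a<m}u_a\sigma(r_a)$ and $|u_a|\le1$. The labels are $\varphi(\mathbf x_i^\top\boldsymbol\theta^*,z_i)$, with i.i.d. $z_i$. Store $\sqrt m\,\boldsymbol\theta^*$ in the last column of $\boldsymbol\theta^0$. Training the other columns on the squared loss corresponds to

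$$
h=0,\qquad \ell(r;z)=\big(F(r)-\varphi(r_m/\sqrt m,z)\big)\,m\nabla F(r).
$$

Put $\psi(r,z)=(F(r)-\varphi(r_m/\sqrt m,z))^2$. The training error is $\mathscr L(\boldsymbol\theta)=\frac1n\sum_i\psi(\boldsymbol\theta^\top\mathbf x_i,z_i)$. The test error $\mathscr R(\boldsymbol\theta)$ is the mean of $\psi(\boldsymbol\theta^\top\mathbf x,z)$ over a fresh copy $(\mathbf x,z)$ of $(\mathbf x_1,z_1)$.

**Corollary 4.2.** *Suppose Assumption 2.1 holds, and $\sigma$, $\sigma'$ and $\varphi(\cdot,z)$ are $M$-Lipschitz and bounded by $M$. Then for $t\le T$,*

$$
\mathbb E\big|\mathscr L(\boldsymbol\theta^t)-\mathbb E\psi(r^t,z)\big|+\mathbb E\big|\mathscr R(\boldsymbol\theta^t)-\mathbb E\psi(w^t,z)\big|\le C_T(m/d)^c.
$$

## 5 Discussion

For Lipschitz coefficients, $m=o(d)$ is the exact range of widths in which DMFT holds for every model in our class. The exponent $c$ that the proof gives is small, and we do not claim it is optimal. We leave open the best exponent and the extension to discrete SGD at growing width.

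## A Related Works

**Finite-size bounds.** Gerbelot et al. (2024) prove DMFT in discrete time for proportional batch sizes. Han (2025) gives quantitative universality for smooth discrete iterations, and Han and Imaizumi (2025) study networks of finite width. Reeves (2025) couples Lipschitz iterations on a Gaussian matrix to their state evolution. His bounds have better dependence on $d$ than ours, but they grow exponentially in the number of steps and involve a condition number. The preprint arXiv:2612.20275 obtains $O(n^{-1/2})$ errors for the correlations and responses of gradient flow and gradient descent on Gaussian designs. See also Panahi (2026) for a Gaussian comparison of training dynamics.

**Extensive width.** Martin et al. (2026) give a non-rigorous analysis of quadratic networks with $m\asymp d$.

**Ideas used here.** Reduction to discrete time and exponentially weighted norms follow Celentano et al. (2021). Nishiyama and Imaizumi also clip the Brownian increments. The limit of a random matrix is viewed as an operator on random variables by Yang and Littwin (2023), and Chaintron et al. (2026) use a related Hilbert-space formulation. Responses defined by covariances appear in Reeves (2025), whose form of Bolthausen's (2014) conditioning we adapt in (D.7). The orthonormalization (D.5) is a variant of an identity of Paige (2009). Berthier et al. (2020) add noise to remove degeneracy, and Dembo et al. (2019) apply Lindeberg's method to a likelihood ratio.

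## B Operator Form of the DMFT Equation

### B.1 One equation for both systems

Let $\Omega_\theta$ be a probability space carrying $\theta^0$. Let $\Omega_r$ carry a filtration $(\mathcal F_t)$, an $\mathcal F_t$-Brownian motion $B$ and an $\mathcal F_0$-measurable $z$. Let $\mathsf X:L^2(\Omega_\theta)\to L^2(\Omega_r)$ be linear with norm at most $C$. It acts on $\mathbb R^m$-valued variables coordinate by coordinate. Consider

$$
r^t=\mathsf X\theta^t+a^t,\qquad \theta^t=\theta^0-\int_0^th_s(\theta^s)\,ds-\mathsf X^*L^t+b^t,\qquad L^t=\int_0^t\ell_s(r^s;z)\,dZ^s. \tag{B.1}
$$

We call $a,b$ the *residuals*. We always require $r$ to be progressively measurable and the processes to be bounded in $L^2$ on $[0,T]$.

**The finite system.** Condition on $\mathbf X$, and let $\Omega$ carry the remaining randomness. Take $\Omega_\theta=[d]\times\Omega$ and $\Omega_r=[n]\times\Omega$, with uniform indices. Multiplication by $\mathbf X$ has norm $\delta^{-1/2}\|\mathbf X\|$ and adjoint $\mathbf X^\top/\delta$. So (B.1) with zero residuals is (2.1).

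**The mean-field system.** A *frame* is a pair of such spaces with linear isometries

$$
\mathsf I:L^2(\Omega_\theta)\to L^2(\Omega_r),\qquad \mathsf J:L^2(\Omega_r)\to L^2(\Omega_\theta)
$$

whose ranges consist of centered, jointly Gaussian variables. The range of $\mathsf I$ must be independent of $(z,B)$, and that of $\mathsf J$ independent of $\theta^0$. Frames exist: adjoin an independent Gaussian sequence to each space, and map an orthonormal basis of each separable $L^2$ space to the sequence on the other. Put $\mathcal F_t=\sigma(z,\operatorname{ran}\mathsf I,B^{[0,t]})$ and

$$
\mathsf G=\mathsf I+\delta^{-1/2}\mathsf J^*,\qquad\|\mathsf G\|\le1+\delta^{-1/2}.
$$

Frames have a *locality* property. If $E$ is a closed subspace and $y$ is a function of $(z,B)$ and $\mathsf I(E)$, then $\mathsf I^*y\in E$. Indeed, for $f\perp E$, the variable $\mathsf If$ is centered and independent of $y$. The same holds for $\mathsf J$, with $\theta^0$ in place of $(z,B)$.

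### B.2 Discretization and stability

We may take $T$ to be a positive integer. Let $1/\gamma$ be a positive integer, $t_k=k\gamma$ and $K=T/\gamma$. For $\beta\in[1,\infty]$, let $[v]$ be the projection of $v$ onto $\{|v|\le\beta\}$, applied to each row in the finite system. Consider

$$
\begin{gathered}
r^k=\mathsf X[\theta^k]+a^k,\qquad \theta^{k+1}=\theta^k-\gamma h_{t_k}(\theta^k)-\mathsf X^*g^k-b^k,\\
g^k=[\ell_{t_k}(r^k;z)]\,\Delta^k,\qquad\Delta^k=\gamma-\sqrt{\tau\delta}\,[B^{t_{k+1}}-B^{t_k}],
\end{gathered}\tag{B.2}
$$

with $r^k$ measurable for $\mathcal F_{t_k}$. Write $\mathfrak E_\beta(\mathsf X)$ for the trajectory $(\theta^k,r^k)_{k\le K}$ with zero residuals. Thus $\mathfrak E_\infty$ is the Euler scheme.

For $\mathfrak E_\beta(\mathsf G)$, the measurability requirement holds automatically. By locality and induction, $\theta^k$ is a function of $(\theta^0,\mathsf Jg^{<k})$, and $r^k$ is a function of $(z,\mathsf I[\theta^{\le k}],\Delta^{<k})$. At each step, $\mathsf J^*[\theta^k]$ and $\mathsf I^*g^k$ are linear combinations of the coordinates of $g^{<k}$ and $[\theta^{\le k}]$, respectively. The coefficients are determined by covariances already computed. Hence **the law of the scheme does not depend on the frame**.

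**Lemma B.1 (Stability).**

1. *For two solutions of (B.1), the differences of $\theta^t,r^t,L^t$ have $L^2$ norm at most $C_T\sup_{s\le T}(\|a^s-\tilde a^s\|_2+\|b^s-\tilde b^s\|_2)$.*
2. *For two solutions of (B.2), the differences of $\theta^k,r^k$ have $L^2$ norm at most*
$$C_T\Big(\|\theta^0-\tilde\theta^0\|_2+\sum_l\big(\|a^l-\tilde a^l\|_2+\|b^l-\tilde b^l\|_2\big)\Big),$$
*uniformly in $\beta$ and $\gamma$. The same holds from any starting index.*
3. *The Euler scheme satisfies $\|\theta^k\|_2+\|r^k\|_2\le C_T$. Its piecewise constant interpolation solves (B.1) with $a=0$ and $\|b^t\|_2\le C_T\sqrt\gamma$.*

*Proof.* For adapted $y$ and $\lambda\ge1$, the Itô isometry gives

$$
\Big\|\int_0^ty^s\,ds\Big\|_2+\Big\|\int_0^ty^s\,dZ^s\Big\|_2\le C\lambda^{-1/2}e^{\lambda t}\sup_{s\le t}e^{-\lambda s}\|y^s\|_2.
$$

The same holds for the corresponding sums, since $\Delta^k$ is independent of $\mathcal F_{t_k}$, with mean $\gamma$ and variance at most $\tau\delta\gamma$.

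Let $u=\sup_te^{-\lambda t}\|\theta^t-\tilde\theta^t\|_2$, and let $\eta$ be the factor multiplying $C_T$ in part 1 or 2. The maps $h,\ell,[\cdot]$ are Lipschitz, so subtracting the equations gives $u\le C\lambda^{-1/2}u+C\eta$. A large constant $\lambda$ proves parts 1 and 2.

The same estimate gives the bound in part 3, because $|h_t(0)|+\|\ell_t(0;z)\|_2\le C(1+t)$. The residual comes from integrals over one incomplete step and from freezing the time argument. Both contributions are at most $C_T\sqrt\gamma$. ∎

## C Proof of Theorem 3.1

### C.1 Bounds on the responses

For $\mathfrak E_\infty(\mathsf G)$, put $L^k=\sum_{l<k}g^l$, $w^k=\mathsf I\theta^k$ and $U^k=-\delta^{-1/2}\mathsf JL^k$. For a sequence $y=(y^k)_{k\le K}$ in $\mathbb R^m$, define

$$
|y|_\lambda^2=\gamma\sum_ke^{-2\lambda t_k}|y^k|^2,\qquad(\mathsf Sy)^k=\gamma\sum_{l<k}y^l.
$$

Young's convolution inequality gives $|\mathsf Sy|_\lambda\le|y|_\lambda/\lambda$.

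**Lemma C.1.** *Suppose $h_t$ and $\ell_t(\cdot\,;z)$ are $C^1$. There are a constant $\lambda=\lambda(M)\ge1$ and deterministic block lower triangular operators $\Xi,\Psi$, of norm at most $6M$ for $|\cdot|_\lambda$, such that*

$$
\theta=\theta^0+U-\mathsf S\big(h(\theta)+\Xi\theta\big),\qquad r=w-\delta^{-1}(I-\mathsf S\Psi)L. \tag{C.1}
$$

*Proof.* For deterministic sequences $x,y$, consider the linearized recursions

$$
\begin{aligned}
\dot r&=x-\delta^{-1}(I-\mathsf S\Psi)\dot L,\qquad\dot L^k=\sum_{l<k}\nabla\ell_{t_l}(r^l;z)\,\dot r^l\Delta^l,&\qquad\Xi x&=\mathbb E[\nabla\ell\,\dot r],\\
\dot\theta&=y-\mathsf S(\nabla h\,\dot\theta+\Xi\dot\theta),&\Psi y&=\mathbb E[\nabla h\,\dot\theta+\Xi\dot\theta].
\end{aligned}
$$

They define the block rows in the order $\Xi_0,\Psi_0,\Xi_1,\Psi_1,\dots$.

Gaussian integration by parts gives $\mathsf I^*\phi(\mathsf If_1,\dots,\mathsf If_q,z,B)=\sum_a\mathbb E[\partial_a\phi]f_a$, and likewise for $\mathsf J$. It applies here because all derivatives are bounded by polynomials in the $|\Delta^l|$. By induction on $k$,

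$$
\mathsf I^*g^k=\gamma(\Xi\theta)^k,\qquad\mathsf J^*\theta^k=-\delta^{-1/2}\big((I-\mathsf S\Psi)L\big)^k,
$$

and (C.1) holds.

For the norm bound, take $\lambda\ge6M$ and suppose that $\Psi$ has norm at most $6M$ on the indices below $k$. On the indices up to $k$, the operator $I-\mathsf S\Psi$ then has norm at most $2$. Splitting $\Delta^l$ into its mean and its centered part gives

$$
\mathbb E|\dot L|_\lambda^2\le M^2\big(2\lambda^{-2}+\tau\delta\lambda^{-1}\big)\mathbb E|\dot r|_\lambda^2.
$$

For $\lambda$ large in terms of $M$, it follows that $\mathbb E|\dot r|_\lambda^2\le4|x|_\lambda^2$. So $\Xi$ has norm at most $2M$ up to index $k$. Then $|\dot\theta|_\lambda\le|y|_\lambda+(3M/\lambda)|\dot\theta|_\lambda$, which gives $|\dot\theta|_\lambda\le2|y|_\lambda$. So $\Psi$ has norm at most $6M$ up to index $k$. ∎

**Lemma C.2.** *The scheme $\mathfrak E_\infty(\mathsf G)$ satisfies (3.4) at the grid points.*

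*Proof.* First assume the coefficients are $C^1$. Let $\mathsf O\in\{I,\Xi,\Psi\}$, $l\le k$, and let $y$ be a random sequence. The Cauchy–Schwarz inequality, Lemma C.1 and Minkowski's inequality in $L^{p/2}$ give

$$
\|(\mathsf S\mathsf Oy)^k-(\mathsf S\mathsf Oy)^l\|_p^2\le C\big(1\wedge(t_k-t_l)\big)\,\gamma\sum_{j<k}e^{2\lambda(t_k-t_j)}\|y^j\|_p^2. \tag{C.2}
$$

For adapted $y$, Burkholder's inequality in Hilbert space gives

$$
\Big\|\sum_{l\le j<k}y^j(\Delta^j-\gamma)\Big\|_p^2\le C\gamma\sum_{l\le j<k}\|y^j\|_p^2.
$$

A Gaussian vector $v$ satisfies $\|v\|_p\le C\|v\|_2$ in every dimension. Hence $\|w^k\|_p+\|U^k\|_p\le C_T$ by Lemma B.1.

Put $u_k=e^{-2\lambda t_k}(\|\theta^k\|_p^2+\|r^k\|_p^2+\|L^k\|_p^2)$. These bounds and (C.1) yield $u_k\le C_T+C\gamma\sum_{j<k}u_j$, so $u_k\le C_T$. The same inequalities now bound the increments, in the order $L,U,\theta,w,r$.

For Lipschitz coefficients, mollify in the space variable. This preserves the Lipschitz bounds and changes the coefficients uniformly little. Lemma B.1 and Fatou's lemma pass the estimates to the limit. ∎

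### C.2 Existence

Fix a frame. Run the Euler scheme with step $\gamma$ and with coefficients mollified to uniform accuracy $\gamma$. Its interpolation $(\theta_\gamma,r_\gamma)$ solves (B.1) for $\mathsf G$ with residuals at most $C_T\sqrt\gamma$. By Lemma B.1, it converges in $L^2$, uniformly on $[0,T]$, to the unique solution of (B.1) with zero residuals. This defines $(\theta,r,L)$ on $[0,\infty)$, and Lemma C.2 gives (3.4).

Set $w=\mathsf I\theta$ and $U=-\delta^{-1/2}\mathsf JL$. Then (3.2) holds.

Fix $t\le T$. Let $\ell^\gamma$ be the mollified coefficient with its time argument frozen on each step, and put $L_\gamma=\int\ell^\gamma(r_\gamma;z)\,dZ$. Lemma C.1 writes the two response terms, at the last grid point before $t$, as

$$
\int_0^tA^\gamma(s)\theta_\gamma^s\,ds\qquad\text{and}\qquad\int_0^tR^\gamma(s)\,dL_\gamma^s,
$$

with deterministic step functions $A^\gamma,R^\gamma$. By (C.2) for deterministic sequences, $A^\gamma$ is bounded in $L^2$ and $R^\gamma$ in $L^\infty$, uniformly in $\gamma$ and $t$. Here $m$ is held fixed.

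Take weak subsequential limits $A_\ell(t,\cdot)$ and $R_\theta(t,\cdot)$. Since $\theta_\gamma$ and $r_\gamma$ converge strongly,

$$
\mathsf I^*L^t=\int_0^tA_\ell(t,s)\theta^s\,ds,\qquad\mathsf J^*\theta^t=-\delta^{-1/2}\int_0^tR_\theta(t,s)\,dL^s. \tag{C.3}
$$

Substituting into (B.1) gives (3.1). Pairing (C.3) with $\theta^{t'}$ and $L^{t'}$ gives (3.3).

It remains to check measurability. Let $e(t)$ be the $L^2$ distance from $\theta^t$ to the functions of $(\theta^0,U^{[0,t]})$. Replace each $\theta^s$ on the right of (3.1) by its conditional expectation given $(\theta^0,U^{[0,s]})$. This shows that $e(t)^2$ is at most a constant times $\int_0^te(s)^2ds$, so $e=0$. The same argument applies to $r$, using the Itô isometry and the boundedness of $R_\theta$.

### C.3 Uniqueness

Take any solution, on the spaces generated by $(\theta^0,U)$ and $(z,w,B)$. Adjoin an independent Gaussian sequence to each. By (3.2), the rules $\mathsf I\theta^t=w^t$ and $\mathsf JL^t=-\sqrt\delta\,U^t$ define isometries on the closed spans of the coordinates of $\theta$ and $L$. Map the orthogonal complements isometrically into the spans of the new sequences. This gives a frame.

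By locality, $\mathsf I^*L^t$ lies in the closed span of $\theta$, and $\mathsf J^*\theta^t$ in that of $L$. Hence (3.3) implies (C.3), and the solution satisfies (B.1) with zero residuals. By Lemma B.1, it is the limit of the Euler schemes in this frame. Their laws do not depend on the frame. ∎

## D Proof of Theorem 3.2

We may assume $m\le d$. For two discrete trajectories of the finite system, let $\mathsf d$ be the infimum of

$$
\mathbb E\Big[1\wedge\max_{k\le K}\big(|\boldsymbol\theta^k-\tilde{\boldsymbol\theta}^k|+|\mathbf r^k-\tilde{\mathbf r}^k|\big)\Big]
$$

over couplings that share $(\boldsymbol\theta^0,\mathbf z)$. This is the mean of a conditional $W_1$ distance, so the triangle inequality and Kantorovich duality apply.

Any process on a frame has an *array*, formed as in Section 3 by independent conditional sampling. The average of a function $f$ over the $d$ rows has mean $\mathbb Ef$ and variance at most $\mathbb Ef^2/d$, and likewise over the $n$ rows. Let $\bar{\mathfrak E}_\beta$ be the array of $\mathfrak E_\beta(\mathsf G)$.

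For $\beta<\infty$, call a quantity *negligible* if it is at most $C_T(K\beta)^{1/c}(m/d)^c$. The two main steps are the following.

**Lemma D.1 (Universality).** *If $\mathbf X$ and $\mathbf X'$ satisfy Assumption 2.1, then $\mathsf d(\mathfrak E_\beta(\mathbf X),\mathfrak E_\beta(\mathbf X'))$ is negligible.*

**Lemma D.2 (Gaussian data).** *If $\mathbf X$ is Gaussian, then $\mathsf d(\mathfrak E_\beta(\mathbf X),\bar{\mathfrak E}_\beta)$ is negligible.*

### D.1 Preliminaries

We use three published bounds for an $n\times d$ random matrix $Y$.

- **Latała (2005).** If the entries are independent and centered, then $\mathbb E\|Y\|\le C\sqrt{n+d}\,\max_{ij}\|Y_{ij}\|_4$.
- **Talagrand (1995).** If the entries are independent and lie in $[-R,R]$, then $\|Y\|$ exceeds its median by $u$ with probability at most $4e^{-u^2/(16R^2)}$.
- **Bandeira, Boedihardjo and van Handel (2023).** If the entries are centered and jointly Gaussian, with $nd\times nd$ covariance matrix $\operatorname{Cov}(Y)$, then
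$$
\mathbb E\|Y\|\le C\Big(\|\mathbb EYY^\top\|^{1/2}+\|\mathbb EY^\top Y\|^{1/2}+\|\operatorname{Cov}(Y)\|^{1/2}\log^{3/2}(n+d)\Big). \tag{D.1}
$$

Call a law *$R$-regular* if it has mean $0$, variance $1$, fourth moment at most $C$ and support in $[-R,R]$, and dominates $R^{-6}/2$ times Lebesgue measure on that interval.

**Lemma D.3.** *For $R\ge R_0(M,p)$, one can couple $\mathbf X$ to a matrix $\check{\mathbf X}$ such that the $\sqrt d\,\check x_{ij}$ are independent and $R$-regular, and $\mathbb E\|\mathbf X-\check{\mathbf X}\|\le CR^{-c}$. There is $C_0=C_0(M,p)$ such that every matrix with such entries satisfies*

$$
\mathbb P(\|\check{\mathbf X}\|>C_0-1)\le4e^{-d/(16R^2)}.
$$

*Moreover, $\mathbb P(\|\mathbf X\|>C_0)\le Cd^{-c}$.*

*Proof.* Let $u=\sqrt d\,x_{ij}$, and let $u'$ be $u\mathbb 1\{|u|\le R/4\}$ minus its mean. Then $\|u-u'\|_4\le CR^{1-p/2}$. With probability $R^{-5}$, let $\check u$ be uniform on $[-R,R]$. Otherwise let $\check u=\alpha u'$, where $\alpha=1+O(R^{-2})$ is chosen so that $\check u$ has variance $1$.

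The law of $\check u$ is $R$-regular and $\|u-\check u\|_4\le CR^{-c}$. The bounds of Latała and Talagrand give the first two claims. For the last, take $R=d^{1/4}$ and apply Markov's inequality. ∎

**Lemma D.4.** *Suppose a trajectory started from $\boldsymbol\theta^0$ solves (B.2) for $\mathbf X$. Suppose it is adapted to a filtration that contains $\mathbf X$ at time zero and for which $\mathbf B$ is a Brownian motion. If $\mathbb E[1\wedge\sum_k(|a^k|+|b^k|)]\le\eta$, then its distance to $\mathfrak E_\beta(\mathbf X)$ is at most $C_TK\sqrt\eta+Cd^{-c}$.*

*Proof.* Replace each residual of size greater than $1$ by zero, and solve (B.2) again. This preserves adaptedness and changes the trajectory with probability at most $\eta$. The new residuals have total second moment at most $\eta$. Apply Lemma B.1 on $\{\|\mathbf X\|\le C_0\}$. The sum over residuals and the maximum over $k$ each cost a factor $C\sqrt K$. ∎

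### D.2 Proof of Lemma D.1

Set $R=1/\epsilon=(d/m)^{1/60}$. We may assume $R\ge R_0$ and $C_TK\epsilon\le1/2$, since otherwise the number $1$ is negligible.

**Adding noise.** Put $x=\sqrt d\,\check{\mathbf X}$. The scheme multiplies the data matrix or its transpose by $2K+1$ matrices

$$
q^1,q^2,\dots,q^{2K+1}=[\boldsymbol\theta^0],\mathbf g^0,\dots,[\boldsymbol\theta^K].
$$

Each row of each $q^l$ has size $|\cdot|$ at most $C\beta^2$. Define

$$
\Lambda_l=(I_m+q^{l\top}q^l/d)^{1/2},\qquad V^l=q^l\Lambda_l^{-1}/\sqrt d.
$$

Then $\|V^l\|\le1$ and $\|V^l\|_F^2\le m$. The rows satisfy $\|V_j^l\|_F\le C\beta^2\sqrt{m/d}$.

The *noisy scheme* replaces $\mathbf Xq^l$, or $\mathbf X^\top q^l$, by

$$
y^l=(xV^l+\epsilon N^l)\Lambda_l,\qquad\text{or}\qquad y^l=(x^\top V^l+\epsilon N^l)\Lambda_l,
$$

where the $N^l$ are fresh standard Gaussian matrices. Since $\mathbb E|N^l\Lambda_l|^2\le C\beta^4$, Lemmas D.3 and D.4 show that its distance to $\mathfrak E_\beta(\mathbf X)$ is negligible. It remains to compare the noisy schemes for two families $\mu_{ij},\mu_{ij}'$ of $R$-regular laws.

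**Interpolation.** Condition on $(\boldsymbol\theta^0,\mathbf z)$. Let $\Phi$ be a function of the trajectory, with values in $[0,1]$, that is $1$-Lipschitz for the metric defining $\mathsf d$. Put $F(x)=\mathbb E[\Phi\mid x]$. Let $\mathbb E_s$ refer to independent entries with laws $\nu_{ij}=(1-s)\mu_{ij}+s\mu_{ij}'$, which are again $R$-regular.

Set $k_{ij}(u)=\int(v-u)_+(\mu_{ij}'-\mu_{ij})(dv)$. Taylor's formula gives

$$
\int\phi\,d(\mu_{ij}'-\mu_{ij})=\int_{-R}^R\phi''(u)k_{ij}(u)\,du.
$$

We have $|k_{ij}|\le2$, and $\int k_{ij}=0$ because the variances agree. By regularity, $k_{ij}(u)\,du=\chi_{ij}(u)\,\nu_{ij}(du)$ with $|\chi_{ij}|\le4R^6$. The function $F$ is smooth, as the next step shows. Hence

$$
\frac d{ds}\mathbb E_sF=\mathbb E_s\sum_{i,j}Y_{ij}\,\partial_{ij}^2F(x),\qquad Y_{ij}=\chi_{ij}(x_{ij}). \tag{D.2}
$$

The $Y_{ij}$ are independent, centered and bounded by $4R^6$, so $\mathbb E_s\|Y\|\le CR^6\sqrt d$.

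**Differentiating the likelihood.** Given $\mathbf B$, the trajectory is a function of $(y^l)$ alone, and $V^l,\Lambda_l$ are functions of $y^{<l}$. For a product with $x$, put

$$
S^l=N^lV^{l\top}/\epsilon,\qquad v_{ij}^l=\|V_j^l\|_F^2/\epsilon^2.
$$

For a product with $x^\top$, put $S^l=V^lN^{l\top}/\epsilon$ and $v_{ij}^l=\|V_i^l\|_F^2/\epsilon^2$. Let $S=\sum_lS^l$ and $v=\sum_lv^l$.

Adding $u$ to $x_{ij}$ multiplies the joint density of $(y^l)$ by $\exp(uS_{ij}-u^2v_{ij}/2)$, where $v_{ij}\le3K/\epsilon^2$. Thus $F$ is smooth and

$$
\partial_{ij}^2F=\mathbb E\big[\Phi\,(S_{ij}^2-v_{ij})\mid x\big],\qquad|\partial_{ij}^2F|\le6K/\epsilon^2.
$$

So the event $\|x\|>C_0\sqrt d$ contributes to (D.2) at most

$$
Cd^2R^6K\epsilon^{-2}e^{-d/(16R^2)}\le CKR^{12}\epsilon^{-2}/d.
$$

Now fix $x$ with $\|x\|\le C_0\sqrt d$. With $H^l=Y\odot(S^l+2\sum_{l'<l}S^{l'})$, we have

$$
\sum_{i,j}Y_{ij}(S_{ij}^2-v_{ij})=\sum_l\big(\langle S^l,H^l\rangle-\langle Y,v^l\rangle\big). \tag{D.3}
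$$

**Integration by parts.** Fix $l$. Condition on $N^{<l}$ and on the Brownian increments that enter $q^1,\dots,q^l$. Let $\Phi_l(y)$ be the expectation of $\Phi$ when the $l$-th product is set to $y$ and the noisy scheme is continued. We claim that

$$
|\Phi_l(y)-\Phi_l(\tilde y)|\le C_TK|y-\tilde y|.
$$

Each later noise $N\Lambda$ has the same conditional law as $N'q/\sqrt d+N''$, for standard Gaussian matrices $N',N''$. Use the same $N',N''$ in both continuations, and let $u$ be the largest $L^2$ difference between their iterates. Their later residuals differ by at most $C\epsilon u$ in $L^2$. Lemma B.1 gives $u\le C_T(|y-\tilde y|+K\epsilon u)$. We absorb the last term and sum over time to obtain the claim.

Suppose the $l$-th product uses $x$; the other case is its transpose. The vector field $b=H^lV^l/\epsilon$ is affine in $N^l$, and

$$
\langle N^l,b\rangle=\langle S^l,H^l\rangle,\qquad\operatorname{div}_{N^l}b=\langle Y,v^l\rangle.
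$$

By Gaussian integration by parts, the expectation of $\Phi$ times the $l$-th term of (D.3) equals $\mathbb E\langle\nabla_{N^l}\Phi_l(y^l),b\rangle$. Moving $N^l$ in the direction $b$ moves $y^l$ in the direction $H^lq^l/\sqrt d$. So this expectation has absolute value at most

$$
C_TK\beta^2\,\mathbb E\|H^l\|/\sqrt d.
$$

**Bounding the operator norm.** Given $x$ and the past, the matrix $G=Y\odot(NV^\top)$ is centered Gaussian with independent rows. Row $i$ has covariance $\operatorname{diag}(Y_i)VV^\top\operatorname{diag}(Y_i)$. Therefore

$$
\|\operatorname{Cov}(G)\|\le16R^{12},\qquad\|\mathbb EGG^\top\|\le16R^{12}m.
$$

By the Schur product theorem,

$$
\mathbb EG^\top G=(Y^\top Y)\odot(VV^\top)\preceq\|Y\|^2\max_j\|V_j\|_F^2\,I.
$$

Now (D.1) gives $\mathbb E_s\|Y\odot S^l\|\le CR^6\epsilon^{-1}(\beta^2\sqrt m+\log^{3/2}(n+d))$. Summing over $l$ and $l'$,

$$
\Big|\frac d{ds}\mathbb E_sF\Big|\le C_TK^3\beta^4R^{12}\epsilon^{-2}(m/d)^{1/4}=C_TK^3\beta^4(m/d)^{1/60}.
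$$

This bound is uniform in $s$, $\Phi$ and $(\boldsymbol\theta^0,\mathbf z)$. Integration over $s$ and duality finish the proof. ∎

### D.3 Proof of Lemma D.2

Put $P=(K+1)m$ and $\epsilon=(m/d)^{1/4}$. We may assume $P\le d$. Vectors of length $P$ are split into $K+1$ blocks of length $m$.

**A nondegenerate mean-field scheme.** Take a frame with further standard Gaussian row vectors $N$ on $\Omega_r$ and $N'$ on $\Omega_\theta$, both of length $P$. They are independent of the inputs and of the ranges of $\mathsf I,\mathsf J$, and we add $N$ to $\mathcal F_0$. Run (B.2) for $\mathsf G$ with $a^k=\epsilon N^k$ and $b^k=\epsilon\delta^{-1/2}N'^k$.

Form the row vectors $\vartheta=([\theta^0],\dots,[\theta^K])$ and $g=(g^0,\dots,g^K)$. Let $A,A'$ be the upper triangular Cholesky factors in

$$
A^\top A=\mathbb E\vartheta^\top\vartheta+\epsilon^2I,\qquad A'^\top A'=\mathbb Eg^\top g+\epsilon^2I.
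$$

Define

$$
\xi=(\mathsf I\vartheta+\epsilon N)A^{-1},\qquad\zeta=(\mathsf Jg+\epsilon N')A'^{-1},\qquad e=\vartheta A^{-1},\qquad f=gA'^{-1}.
$$

The vectors $\xi,\zeta$ are standard Gaussian, with $\mathsf I^*\xi=e$ and $\mathsf J^*\zeta=f$.

A function of $(\theta^0,\zeta^{<k})$, minus its projection onto the span of $\zeta^{<k}$, is orthogonal to the range of $\mathsf J$. The analogous statement holds for $\xi$ and $\mathsf I$. By induction, $\theta^k$ is a function of $(\theta^0,\zeta^{<k})$, and $r^k$ is a function of $(z,\xi^{\le k},\Delta^{<k})$. With $D=\mathbb E\zeta^\top\vartheta$ and $D'=\mathbb E\xi^\top g$, we also get

$$
\mathsf G\vartheta+\epsilon N=\xi A+\delta^{-1/2}fD,\qquad\mathsf G^*g+\epsilon\delta^{-1/2}N'=\delta^{-1/2}\zeta A'+eD'. \tag{D.4}
$$

Clipping and Bessel's inequality bound the Frobenius norms of $A,A',D,D'$ by $C\beta^2\sqrt P$.

The array of this scheme is obtained by feeding $(\boldsymbol\theta^0,\mathbf z,\mathbf B)$ and independent standard Gaussian matrices $\boldsymbol\xi,\boldsymbol\zeta$ into these functions, row by row. By Lemma B.1, it is within $C_TK^2\epsilon$ of $\bar{\mathfrak E}_\beta$. Bold letters denote its matrices.

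**Orthonormalization.** Let $\mathcal U$ keep the blocks of a matrix above the diagonal, halve the diagonal blocks, and delete the rest. Set

$$
V=\begin{pmatrix}\boldsymbol\vartheta/\sqrt d\\ \epsilon I\end{pmatrix}A^{-1},\qquad H=\mathcal U(V^\top V-I),\qquad Q=\begin{pmatrix}V\\H\end{pmatrix}(I+H)^{-1}. \tag{D.5}
$$

The diagonal blocks of $I+H$ are at least $I/2$, so the inverse exists. Since $(I+H)^\top(I+H)=V^\top V+H^\top H$, the $(d+2P)\times P$ matrix $Q$ has orthonormal columns. Its block $Q_k$ depends only on the blocks of $\boldsymbol\vartheta$ up to $k$. Also,

$$
\begin{pmatrix}V\\0\end{pmatrix}-Q=QH-\begin{pmatrix}0\\H\end{pmatrix}.
$$

The matrix $H$ is the centered row average of $\mathcal U(e^\top e)$. For deterministic $v\in\mathbb R^P$, block $k$ of $\mathcal U(e^\top e)v$ is $e^{k\top}(e\,v_{(k)})$, for some deterministic $v_{(k)}$ with $\|v_{(k)}\|_F\le\|v\|_F$. Furthermore, $\|e\|_F^2\le P\beta^2/\epsilon^2$ and $\mathbb Ee^\top e\preceq I$. It follows that

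$$
\mathbb E\Big\|\begin{pmatrix}V\\0\end{pmatrix}v-Qv\Big\|_F^2\le4\,\mathbb E\|Hv\|_F^2\le C\kappa^2\|v\|_F^2,\qquad\kappa^2=\frac{KP\beta^4}{\epsilon^2d}. \tag{D.6}
$$

Define $Q'\in\mathbb R^{(n+2P)\times P}$ in the same way from $\mathbf g/\sqrt n$ and $A'$. It also satisfies (D.6), because $\|f\|_F^2\le CP\beta^4/\epsilon^2$.

**The coupling.** Let $W$ and $\widetilde W$ be independent standard Gaussian matrices of sizes $(n+2P)\times(d+2P)$ and $P\times P$, independent of $(\boldsymbol\theta^0,\mathbf z,\mathbf B)$. Let $\sqrt d\,\mathbf X$ be the upper left $n\times d$ corner of $W$. In the order $Q_0,\boldsymbol\xi^0,Q_0',\boldsymbol\zeta^0,Q_1,\dots$, define

$$
\boldsymbol\xi^k=WQ_k+\sum_{l<k}Q_l'O_{lk},\qquad\boldsymbol\zeta^l=W^\top Q_l'+\sum_{k\le l}Q_kO_{lk}^\top,\qquad O_{lk}=\widetilde W_{lk}-Q_l'^\top WQ_k. \tag{D.7}
$$

Only the first $n$ rows of $\boldsymbol\xi$ and the first $d$ rows of $\boldsymbol\zeta$ are fed into the scheme.

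These blocks are independent standard Gaussian matrices, independent of $(\boldsymbol\theta^0,\mathbf z,\mathbf B)$. To see this, condition on those inputs and on the blocks already generated. Let $\Pi,\Pi'$ project onto the orthogonal complements of the blocks of $Q,Q'$ already used. By induction, $\Pi'W\Pi$ has the law it would have for a fresh $W$, independently of the unused blocks of $\widetilde W$. Then

$$
\boldsymbol\xi^k=\Pi'WQ_k+\sum_{l<k}Q_l'\widetilde W_{lk}
$$

is standard Gaussian and independent of $\Pi'W(\Pi-Q_kQ_k^\top)$. The step for $\boldsymbol\zeta^l$ is the same, and each block of $\widetilde W$ is used once.

The array therefore has the required law. It is adapted to $\sigma(W,\widetilde W,\boldsymbol\theta^0,\mathbf z,\mathbf B^{[0,t]})$.

**The residuals.** From (D.7),

$$
\boldsymbol\zeta^{l\top}Q_k-\widetilde W_{lk}=-\mathbb 1_{l<k}O_{lk},\qquad Q_l'^\top\boldsymbol\xi^k-\widetilde W_{lk}=-\mathbb 1_{l\ge k}O_{lk}.
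$$

Consequently,

$$
WQ=\boldsymbol\xi+Q'(\boldsymbol\zeta^\top Q-\widetilde W),\qquad W^\top Q'=\boldsymbol\zeta+Q(\boldsymbol\xi^\top Q'-\widetilde W^\top). \tag{D.8}
$$

Let $\Theta$ be $\boldsymbol\vartheta/\sqrt d$ padded with $2P$ zero rows, and put $\Upsilon=\Theta-QA$. By (D.6), $\mathbb E\|\Upsilon\|_F^2\le CP(\epsilon+\kappa\beta^2)^2$. The first identity in (D.8) gives

$$
W\Theta=\boldsymbol\xi A+\sqrt d\,Q'D+Q'(\boldsymbol\zeta^\top\Theta-\sqrt d\,D)-Q'\widetilde WA+(W-Q'\boldsymbol\zeta^\top)\Upsilon.
$$

The first $n$ rows on the left are $\mathbf X\boldsymbol\vartheta$. We estimate the terms on the right in expected Frobenius norm.

- By (D.6), the first $n$ rows of $\sqrt d\,Q'D$ differ from $\delta^{-1/2}\mathbf fD$ by at most $C\sqrt{dP}\,\kappa\beta^2$.
- The third and fourth terms are at most $CP\beta^2$. For the third, use the variance bound for row averages. For the fourth, $\mathbb E\|\widetilde WA\|_F^2=P\|A\|_F^2$.
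- The last term is at most $C\sqrt{dP}(\epsilon+\kappa\beta^2)$, by Cauchy–Schwarz and $\mathbb E\|W\|^2+\mathbb E\|\boldsymbol\zeta\|^2\le Cd$.

Keeping only the first $n$ rows of $\boldsymbol\xi$, we conclude that

$$
\mathbb E\big|\mathbf X\boldsymbol\vartheta-\boldsymbol\xi A-\delta^{-1/2}\mathbf fD\big|\le C(\epsilon+\kappa\beta^2).
$$

The second identity in (D.8) gives the same bound for $\delta^{-1}\mathbf X^\top\mathbf g-\delta^{-1/2}\boldsymbol\zeta A'-\mathbf eD'$. By (D.4), the array solves (B.2) for $\mathbf X$ with residuals of total expected size at most $CK(\epsilon+\kappa\beta^2)$. This is negligible, and Lemma D.4 completes the proof. ∎

### D.4 Removing the clipping

We have $\|v-[v]\|_2\le\beta^{1-p/2}\|v\|_p^{p/2}$. Given the past, the difference between the clipped and unclipped $g^k$, evaluated at the same $r^k$, has second moment at most

$$
C\big(|\ell_{t_k}(r^k;z)-[\ell_{t_k}(r^k;z)]|+1/\beta\big)^2. \tag{D.9}
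$$

By Lemma C.2, $\mathfrak E_\infty(\mathsf G)$ therefore solves the clipped recursion with residuals at most $C_T\beta^{-c}$ in $L^2$. Lemma B.1 gives $\mathsf d(\bar{\mathfrak E}_\beta,\bar{\mathfrak E}_\infty)\le C_TK^2\beta^{-c}$.

Gaussian data satisfy Assumption 2.1 after enlarging $M$. Lemmas D.1 and D.2 then give

$$
\eta_1:=\mathsf d(\mathfrak E_\beta(\mathbf X),\bar{\mathfrak E}_\infty)\le C_TK^{1/c}\big(\beta^{1/c}(m/d)^c+\beta^{-c}\big). \tag{D.10}
$$

To remove the clipping from the finite system, consider

$$
\omega=\sum_{k\le K}\Big(|\boldsymbol\theta^k-[\boldsymbol\theta^k]|+|\ell_{t_k}(\mathbf r^k;\mathbf z)-[\ell_{t_k}(\mathbf r^k;\mathbf z)]|\Big).
$$

This is a $CK$-Lipschitz function of the trajectory, and its mean along $\bar{\mathfrak E}_\infty$ is at most $C_TK\beta^{-c}$. Along $\mathfrak E_\beta(\mathbf X)$, we thus have $\mathbb E[1\wedge\omega]\le CK\eta_1+C_TK\beta^{-c}$.

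View $\mathfrak E_\beta(\mathbf X)$ as a solution of the unclipped recursion with residuals. By (D.9) and the conditional Jensen inequality, Lemma D.4 applies with

$$
\eta=CK\big(\mathbb E[1\wedge\omega]+1/\beta\big)+Cd^{-c}.
$$

Hence $\mathsf d(\mathfrak E_\infty(\mathbf X),\bar{\mathfrak E}_\infty)$ also obeys a bound of the form (D.10), with a smaller $c$. Taking $\beta=(d/m)^{c^2/2}$ and decreasing $c$ again gives

$$
\mathsf d(\mathfrak E_\infty(\mathbf X),\bar{\mathfrak E}_\infty)\le C_TK^{1/c}(m/d)^c. \tag{D.11}
$$

### D.5 Passage to continuous time

On $\{\|\mathbf X\|\le C_0\}$, equation (2.1) is an SDE in the Hilbert space $(\mathbb R^{d\times m},|\cdot|)$. Its drift and the Hilbert–Schmidt norm of its diffusion coefficient are at most $C(1+t+|\ell_0(0;\mathbf z)|+|\boldsymbol\theta^t|)$. Itô's formula for $(1+|\boldsymbol\theta^t|^2)^{p/2}$, Grönwall's inequality and the Burkholder–Davis–Gundy inequality show that $(\boldsymbol\theta,\mathbf r)$ satisfies (3.4) on this event. By Jensen's inequality, the mean-field array satisfies (3.4) as well.

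Let $N$ be a positive integer. By Kolmogorov's continuity estimate, the oscillation of either process on an interval of length $1/N$ has $L^p$ norm at most $C_TN^{-1/2}$. The largest oscillation over $TN$ such intervals has mean at most $C_TN^{1/p-1/2}$.

Take $\gamma=N^{-2}$. By Lemma B.1, each process is within $C_T/N$ of its Euler scheme in $L^2$ at every grid point. The largest error over the $TN+1$ multiples of $1/N$ has mean at most $C_TN^{-1/2}$.

Finally, glue the two processes to the coupling in (D.11), conditionally on their Euler schemes and on $(\boldsymbol\theta^0,\mathbf z)$. The left side of (3.5) is then at most

$$
C_T\big(N^{1/p-1/2}+N^{2/c}(m/d)^c\big)+Cd^{-c}.
$$

The choice $N=\lceil(d/m)^{c^2/4}\rceil$ proves Theorem 3.2. ∎

## E Details of Sharpness and Applications

### E.1 Proof of Proposition 3.3

The average of $\cos$ over the entries of a matrix is bounded by $1$ and is $1$-Lipschitz for $|\cdot|$. We use it as the observable in both parts.

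**(a)** Take $n=d$, Gaussian data and $h=\ell=0$. Let the rows $\theta_j^0$ be i.i.d., each equal to $\sqrt m$ times a uniformly chosen standard basis vector. Then $|\theta^0|=1$ and $C_\theta(0,0)=I_m$, so $\mathbb E\cos\bar r_{ia}^0=e^{-1/2}$. In the finite system,

$$
\mathbb E\cos r_{ia}^0=\Big(1+\frac{e^{-m/(2d)}-1}m\Big)^d\longrightarrow\exp\Big(\frac{e^{-\alpha/2}-1}\alpha\Big)>e^{-1/2}.
$$

**(b)** Take $m=1$, $n=d$, $\tau=0$ and $x_{ij}=\pm d^{-1/2}$. Let $h(\theta)=\theta$, $\ell(r;z)=-2r\,\mathbb 1\{z=1\}$, $\mathbf z=(1,0,\dots,0)$ and $\boldsymbol\theta^0=\mathbf 1$. Then

$$
\boldsymbol\theta^t=e^{-t}\mathbf 1+(e^t-e^{-t})(\mathbf x_1^\top\mathbf 1)\,\mathbf x_1.
$$

At $t=\frac12\log d$, the observable equals $\cos(\mathbf x_1^\top\mathbf 1)+o(1)$. By the central limit theorem, it has a nondegenerate limit law. For any array with independent rows, its variance is at most $1/d$. No coupling can make the two values close. ∎

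### E.2 Proof of Corollary 4.1

Condition on $(\boldsymbol\theta^0,\mathbf z)$. By Theorem 3.2, it suffices to treat the mean-field array. The average law of its rows is the DMFT law with inputs $(\hat{\mathsf P}(\boldsymbol\theta^0),\hat{\mathsf P}(\mathbf z),n/d)$.

By Skorokhod's theorem, realize these inputs on one frame so that they converge almost surely. Choose the ranges of $\mathsf I,\mathsf J$ independent of the whole sequences. The limiting solution solves the $d$-th equation (B.1) with residuals that tend to zero in $L^2$, uniformly on $[0,T]$. This follows from continuity in $z$, the $p$-th moment bounds and Vitali's theorem. Lemma B.1 then shows that the average laws converge in $W_2$.

The rows are independent, so the empirical laws converge weakly in probability. The bounds (3.4) and the $W_2$ convergence of $\hat{\mathsf P}(\mathbf z)$ upgrade this to $W_2$. ∎

### E.3 Proof of Corollary 4.2

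The maps $F$, $m\nabla F$ and $r\mapsto\varphi(r_m/\sqrt m,z)$ are bounded and Lipschitz for $|\cdot|$, uniformly in $m$. So are $\ell$ and $\psi$. Theorem 3.2 and the variance bound for row averages give the claim for $\mathscr L$.

For a fresh sample, $\mathbb E|(\boldsymbol\theta-\boldsymbol\theta')^\top\mathbf x|^2=|\boldsymbol\theta-\boldsymbol\theta'|^2$. Hence $\mathscr R$ is bounded and Lipschitz, and we may replace $\boldsymbol\theta^t$ by $\bar{\boldsymbol\theta}^t$.

Apply Theorem 3.2 again, at time zero, to $n$ fresh samples $(\mathbf x_i',z_i')$ and the initial matrix $\bar{\boldsymbol\theta}^t/C_T$. Its rows are independent and satisfy the moment condition by (3.4). We obtain

$$
\mathbb E\Big|\frac1n\sum_i\psi(\bar{\boldsymbol\theta}^{t\top}\mathbf x_i',z_i')-\mathbb E\psi(w^t,z)\Big|\le C_T(m/d)^c.
$$

The conditional mean of this average given $\bar{\boldsymbol\theta}^t$ is $\mathscr R(\bar{\boldsymbol\theta}^t)$, so Jensen's inequality completes the proof. ∎
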